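# When Does Random Data Become Versatile? A Hitting-Time Theorem for (Hyper) Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Ustaomeroglu & Qu (2025) for linear self-attention and HyperAttention assume *versatile* training data: one count matrix per token must have full column rank. We determine when random data acquire this property. For a layer of order $n$ over $N$ tokens, two conditions are plainly necessary. Every token must occur in $N^{n-1}$ sequences, and every $n$-token interaction pattern must occur once. We prove that, for uniformly random sequences of any length $n\le L\le N$, with high probability the data become versatile at the very sample at which both conditions first hold. For every $L\ge n$, the sample complexity of exact length generalization is
$$(1+o(1))\max\left\{\frac{N^{n-1}}{1-(1-1/N)^L},\ \frac{N^n\ln N}{\binom Ln}\right\}.$$
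Gradient flow attains this bound, and no learner improves on it. In particular, training costs asymptotically one token per unknown coefficient precisely when $(1-o(1))(n!\ln N)^{1/(n-1)}\le L=o(N)$.

## 1 Introduction

Attention layers are often run at lengths they never saw in training. Ustaomeroglu & Qu (2025) gave a setting in which this provably works. For one linear self-attention layer over a finite vocabulary, gradient flow fits realizable data of a single length, and the fitted layer is then correct at every length. They also introduced HyperAttention, which scores $n$-way interactions, and proved a convergence theorem for it.

These results assume *training data versatility*. Little is known about how much data this assumption requires:

(i) For self-attention, it was justified for large samples by assuming that the token counts have positive-definite covariance. At a fixed length the counts have a constant sum, so their covariance is singular.

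(ii) For HyperAttention, no sample bound was given.

(iii) Existing rank theorems do not cover these matrices. Their rows can be very sparse, the entries of a row are strongly dependent, and $N$ overlapping matrices must have full rank simultaneously.

We ask: **at which sample does a stream of random sequences become versatile?** Our contributions are as follows.

- In Section 3, we identify this sample exactly, for every order and every length up to the vocabulary size. For longer sequences we identify it up to an additive $O(\log N)$.
- In Section 4, we deduce the sample complexity of exact length generalization, including its leading constant, and find the training lengths that use the fewest tokens.

**Related Works.**

**Learning Attention.** Yau et al. (2025) prove PAC learnability of linear attention and certify identifiability by a full-rank condition on cubic features. Henry et al. (2026) give sufficient sample and token budgets for multi-layer transformers to reach a target error. We study exact recovery from discrete data and obtain matching upper and lower bounds.

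**Sparse Random Matrices.** For independent Bernoulli entries, Addario-Berry & Eslava (2014) prove a hitting-time theorem for invertibility; see also Basak & Rudelson (2021). Cooper et al. (2019) treat vectors of bounded weight over $\mathbb F_2$. Closest to our self-attention case, Ferber et al. (2022) show that an $N\times N$ matrix with $d$ random ones per row is nonsingular with high probability when $\min(d,N-d)\ge(1+\varepsilon)\ln N$. We borrow their reduction modulo 2 and their exchangeability argument, which they trace to Rudelson & Vershynin (2008). Our union bound over small supports follows the approach of Linial & Meshulam (2006).

**Random Tensors.** Abbe et al. (2015), Baldi & Vershynin (2019) and Vershynin (2020) prove linear independence of random tensors up to nearly the dimension. Luh (2026) reaches the exact dimension for fixed tensor powers of uniform Boolean vectors. Those rows are dense. We reach the exact dimension for ordered count tensors with only $O(\log N)$ nonzero entries out of $N^{n-1}$, and we also find the full-rank time when the rows are sparser. Our treatment of the bias of multilinear forms is similar to that of Bhrushundi et al. (2020).

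## 2 Preliminaries

**Linear (Hyper) Self-Attention.** Let $\mathcal S$ be a vocabulary of $N$ tokens. Fix an order $n\ge2$, and put $k=n-1$ and $D=N^k$. For a sequence $x\in\mathcal S^L$ and $u\in\mathcal S^k$, define
$$\Gamma_u(x)=\#\{j_1\le\dots\le j_k:\ x_{j_1}\cdots x_{j_k}=u\}.$$
With orthonormal embeddings and scalar outputs, linear HyperAttention of order $n$ is
$$\mathrm{HA}_i(x)=\sum_{u\in\mathcal S^k}\Theta_{x_i,u}\,\Gamma_u(x),\qquad \Theta_{\mu,u}=C_{\mu,u}\,w_u .$$
The trainable parameters are $\mathbf C$ and $\mathbf w$, and the $N^n$ coefficients of $\Theta$ can take arbitrary values. The case $n=2$ is linear self-attention. We write $s_\mu(x)$ for the number of copies of $\mu$ in $x$.

**Versatility.** Given $x^{(1)},\dots,x^{(B)}$, let $\mathbf Z_\mu$ have one row $(\Gamma_u(x^{(b)}))_u$ for each sequence containing $\mu$. The data are *versatile* if every $\mathbf Z_\mu$ has rank $D$.

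**Random Data.** The sequences $x^{(1)},x^{(2)},\dots$ are independent and uniform on $\mathcal S^L$, where $L=L(N)\ge n$. A sequence contains a given token with probability $q=1-(1-1/N)^L$. Limits are taken as $N\to\infty$ with $n$ fixed, and "w.h.p." means with probability tending to one.

## 3 When Data Become Versatile

**Definition 3.1 (Pattern).** A *pattern* is a pair $(\mu,v)$, where $v$ is a word over $\mathcal S\setminus\{\mu\}$ with $0\le|v|\le k$. A sequence *covers* $(\mu,v)$ if it contains $v$ as a subsequence and contains at least $n-|v|$ copies of $\mu$.

**Definition 3.2 (Hitting Times).** We define three times:

- $\tau_{\rm ver}$ is the least $B$ at which the data are versatile.
- $\tau_{\rm cnt}$ is the least $B$ at which every token has occurred in $D$ sequences.
- $\tau_{\rm cov}$ is the least $B$ at which every pattern has been covered.

Put $\tau_*=\max\{\tau_{\rm cnt},\tau_{\rm cov}\}$. Before $\tau_{\rm cnt}$ some matrix has too few rows, and before $\tau_{\rm cov}$ some matrix has an explicit kernel vector. Hence $\tau_{\rm ver}\ge\tau_*$ always (Lemma B.1). Our main result says that nothing else delays versatility.

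**Theorem 3.3 (Hitting Time).** If $n\le L\le N$, then w.h.p.
$$\tau_{\rm ver}=\max\{\tau_{\rm cnt},\tau_{\rm cov}\}.$$
If $L>N$, then w.h.p. $\tau_*\le\tau_{\rm ver}\le\tau_*+O(\log N)$.

**Theorem 3.4 (Sharp Threshold).** Let
$$B_{\rm cnt}=\frac{N^{n-1}}q,\qquad B_{\rm cov}=\frac{N^n\ln N}{\binom Ln},\qquad B_*=\max\{B_{\rm cnt},B_{\rm cov}\}.$$
For every $L\ge n$, $\tau_{\rm ver}/B_*\to1$ in probability.

The two terms cross at $L\sim L_c:=(n!\ln N)^{1/(n-1)}$. Above this length, square count matrices are already invertible.

**Corollary 3.5 (Square Count Matrices).** Fix $\gamma>0$ and a token $\mu$, and let $L\ge(1+\gamma)L_c$. Then w.h.p. the first $D$ rows of $\mathbf Z_\mu$ are linearly independent.

The proofs are completed in Appendix E.

**Example 1 (Self-Attention).** For $n=2$ and $L\le N$, w.h.p. the data are versatile as soon as three things have happened. Every token has occurred in $N$ sequences, every two tokens have occurred together, and every token has been repeated within some sequence. The critical length is $2\ln N$.

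**Example 2 (Third-Order HyperAttention).** For $n=3$ and $L=o(N)$, the threshold is asymptotic to $N^3\max\{1/L,\ \ln N/\binom L3\}$. The critical length is $\sqrt{6\ln N}$.

**Proof Outline.** We view a kernel vector as a function on sequences. After a small fraction of the data, each surviving function is either almost always zero or almost never zero. Functions of the first kind are eventually confined to a single uncovered pattern (Appendix C). A function of the second kind forces a dependency among the rows. Every dependency involves a constant fraction of the rows (Appendix D), and exchangeability then makes this event unlikely.

## 4 Training and Generalization

Label every position of every training sequence by a teacher $\Theta^*$, and train on the mean-squared error.

**Theorem 4.1 (Exact Length Generalization).**

(a) If $B\ge\tau_{\rm ver}$, then gradient flow from $\mathbf C=0$ and $w_u\ge b>0$ satisfies $\Theta(t)\to\Theta^*$. The limit agrees with the teacher at every length.

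(b) Draw $\Theta^*$ from any density, independently of the sequences. On the event $B<\tau_{\rm ver}$, every learner has probability zero of agreeing with the teacher on all sequences, even at length $L$.

Part (a) uses the argument of Ustaomeroglu & Qu, and part (b) is linear algebra. Together they make Theorems 3.3 and 3.4 statements about the optimal sample complexity.

**Corollary 4.2 (One Token per Coefficient).** The number $L\tau_{\rm ver}$ of training tokens is $(1+o(1))N^n$ in probability if and only if $L\ge(1-o(1))L_c$ and $L=o(N)$.

### 4.1 Discussion

Below $L_c$, repetitions alone account for the threshold. The proof of Lemma B.2 shows that it takes $(1+o(1))B_{\rm cov}$ samples before each token has appeared $n$ times within one sequence.

For $n=2$, a missing repetition leaves the kernel function $s_\mu-\frac1L\sum_\nu s_\nu$. This is the bias that Ustaomeroglu & Qu use to illustrate a failure of length generalization.

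Their experiments use $N=360$, $L=20$ and $10^5$ sequences. For these values, our leading-order terms are $B_{\rm cnt}\approx6700$ and $B_{\rm cov}\approx4000$.

## 5 Conclusion

For uniform data and $L\le N$, versatility can w.h.p. be checked by counting tokens and patterns, without computing a rank. The same counts determine when exact length generalization becomes possible. We assume a fixed order, uniform tokens and noiseless scalar labels. Skewed token distributions remain open, as does removing the $O(\log N)$ term for $L>N$.

## Appendix A. Notation and Definitions

Write $\Lambda=\ln N$, and take $N$ large. The constants $c,C>0$ depend only on $n$ and may change between lines.

For a set $M$ of positions, $x_M$ is the subsequence on $M$, and $\binom xv=\#\{M:x_M=v\}$. The word $x^{T\to z}$ is $x$ with the letters at the positions in $T$ replaced by the corresponding letters of $z$. We write $\mathbb P$ for the uniform law on $\mathcal S^L$, and $\mathbb P_\mu$ for this law conditioned on $\mu\in x$.

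Besides standard inequalities, we use three known facts.

**(F1)** A nonzero polynomial function of degree at most $k$ on $\{0,1\}^m$ is nonzero on at least a $2^{-k}$ fraction of the points.

**(F2)** (Kane, 2014.) If $P$ has degree at most $k$ on $\{0,1\}^m$, $m\ge2$, then the expected number of coordinates whose flip changes $\mathbf 1[P>0]$ at a uniform point is at most $C\sqrt m(\log_2 m)^C$. We only use the bound $Cm^{2/3}$.

**(F3)** (Dubhashi & Ranjan, 1998.) The indicators $\mathbf 1[x^{(b)}_j=\mu]$ are negatively associated. Thus, if each event $E_\mu$ is a decreasing function of the indicators of $\mu$, the events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability at least $1-1/\sum_\mu\Pr(E_\mu)$.

Let $\mathcal F$ be the span of the functions $\Gamma_u$, $u\in\mathcal S^k$, on $\mathcal S^L$.

**Lemma A.1.**

(a) $\mathcal F$ contains $\binom xv$ whenever $|v|\le k$, and each $F\in\mathcal F$ has the form
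$$F(x)=\sum_{|M|=k}f(x_M),\qquad f:\mathcal S^k\to\mathbb R.\tag{1}$$

(b) For any words $x',x''$ of total length $L-k$, the map $F\mapsto(F(x'yx''))_{y\in\mathcal S^k}$ is a bijection from $\mathcal F$ to $\mathbb R^{\mathcal S^k}$.

*Proof.* (a) Let $|v|=r<k$, and sum over all ways of forming $v'$ by inserting one letter into $v$. Counting the available positions gives
$$\sum\tbinom x{v'}=(L-r)\tbinom xv,\qquad \sum\Gamma_{v'}=(L+r)\Gamma_v .$$
So in each family, the counts of length $k$ span the shorter counts. Also, $\Gamma_v$ equals $\binom xv$ plus a combination of shorter subsequence counts. The two families therefore have the same span.

(b) As a function of $y$, $\binom{x'yx''}v$ equals $\binom yv$ plus a combination of shorter counts. By induction on $|v|$, the image contains every $\binom yv$ with $|v|\le k$. For $|v|=k$ these are the point indicators. The map is onto, and $\dim\mathcal F\le D$. ∎

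Thus the $\Gamma_u$ form a basis, and $f$ in (1) is unique. Since $L>k$, no nonzero $F$ vanishes on all words containing $\mu$. The kernel of $\mathbf Z_\mu$ can be identified with
$$\mathcal K_\mu(B)=\{F\in\mathcal F:\ F(x^{(b)})=0\text{ for all }b\le B\text{ with }\mu\in x^{(b)}\}.$$

For a fixed $\mu$, define the *weight* of $F$ and its least density on a block by
$$|F|=\mathbb P_\mu(F\ne0),\qquad \rho(F)=\min_{x',x''}\Pr_{y\in\mathcal S^k}\big(F(x'yx'')\ne0\big).$$
For a subspace $V\subseteq\mathcal F$, let $\operatorname{supp}V$ be the union of the supports of its elements. A generic $F\in V$ has support $\operatorname{supp}V$. By Lemma A.1(b), it satisfies $\rho(F)\ge\dim V/D$.

Call $\phi:\mathcal S^l\to\mathbb R$ *$\rho$-sparse* if it is the sum of a function supported on at most $\rho N^l$ points and functions that each ignore a coordinate. By (1), $F(x'yx'')$ is $f(y)$ plus terms that ignore a coordinate of $y$. Hence $f$ is $\rho(F)$-sparse.

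**Lemma A.2.** There is $c_1>0$ such that every $F\in\mathcal F$ satisfies
$$\text{(a)}\ \ |F|\ge c_1\min\{1,L\rho(F)\},\qquad\quad \text{(b)}\ \ (1-|F|)\,\rho(F)\le CL^{-1/6}.$$

*Proof.* Write $\rho=\rho(F)$. Split a word into a prefix followed by $m$ blocks of length $k$. Under $\mathbb P_\mu$, the prefix contains $\mu$ with probability at least $1-mk/L$. Given such a prefix, the blocks are independent and uniform.

Draw two independent copies of each block. For $z\in\{0,1\}^m$, let $P(z)$ be the value of $F$ when block $i$ uses copy $z_i$. By (1), $\deg P\le k$. Given the word at $z$, each neighbour of $z$ has $P\ne0$ with probability at least $\rho$, independently of the others.

(a) Take $m=\max\{1,\lfloor L/2k\rfloor\}$, so that $1-mk/L\ge1/n$. The polynomial $P$ is nonzero with probability at least $1-(1-\rho)^m$. By (F1), $|F|\ge n^{-1}2^{-k}(1-(1-\rho)^m)$, which gives (a).

(b) We may assume that $L$ is large. Take $m=\lfloor\sqrt L\rfloor$. A flip from $P=0$ to $P\ne0$ changes $\mathbf 1[P>0]$ or $\mathbf 1[-P>0]$. By (F2), $m\rho\Pr(P(z)=0)\le Cm^{2/3}$ for uniform $z$. Therefore $\rho(1-|F|)\le Cm^{-1/3}+mk/L$. ∎

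## Appendix B. The Two Obstructions

For a pattern $(\mu,v)$, define
$$\Psi_v(x)=\binom{s_\mu(x)-1}{k-|v|}\binom xv,$$
where the first factor is read as a polynomial in $s_\mu$. On words containing $\mu$, $\Psi_v$ is nonzero exactly when the pattern is covered.

**Lemma B.1.** $\Psi_v\in\mathcal F\setminus\{0\}$, and $\tau_{\rm ver}\ge\tau_*$.

*Proof.* $\Psi_v$ is a combination of the functions $\binom{s_\mu}r\binom xv$ with $r\le k-|v|$. Each of these is the sum of $\binom xu$ over the shuffles $u$ of $v$ with $r$ copies of $\mu$, so it lies in $\mathcal F$. Since $L\ge n$, some word covers the pattern, so $\Psi_v\neq0$. Until the pattern is covered, $\Psi_v\in\mathcal K_\mu(B)$. Finally, rank $D$ requires $D$ rows. ∎

Let $|v|=r$. A *planting* of $(\mu,v)$ is a set $I$ of $n$ positions together with a shuffle $\omega$ of $v$ with $n-r$ copies of $\mu$. A word with $x_I=\omega$ is *clean* if no letter of $\omega$ occurs outside $I$.

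A word is clean for at most one planting of a given pattern. So the probability of covering the pattern lies between $(1-nL/N)p_r$ and $p_r$, where
$$p_r=\binom nr\binom LnN^{-n},\qquad B_{\rm cov}\,p_r=\binom nr\Lambda\ge(r+1)\Lambda.\tag{2}$$

**Lemma B.2.** We have $\tau_{\rm cnt}/B_{\rm cnt}\to1$ in probability. If $L\le\Lambda^2$, then $\tau_{\rm cov}/B_{\rm cov}\to1$ in probability. If $L>\Lambda^2$, then $B_*=B_{\rm cnt}$ and w.h.p. $\tau_{\rm cov}\le B_{\rm cnt}/2$. In all cases, $\tau_*/B_*\to1$ in probability.

*Proof.* The first claim follows from Chernoff's bound and a union bound, since $D\ge N$.

Let $L\le\Lambda^2$ and fix $\gamma\in(0,1)$. By (2), the expected number of uncovered patterns at time $(1+\gamma)B_{\rm cov}$ is at most
$$\sum_{r\le k}N^{r+1}N^{-(1+\gamma-o(1))(r+1)}=o(1).$$
At time $(1-\gamma)B_{\rm cov}$, the expected number of uncovered patterns with $v$ empty is at least $N^{\gamma-o(1)}$. By (F3), one of them is w.h.p. uncovered.

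Let $L>\Lambda^2$. Then $B_{\rm cov}\le N^n/L\le B_{\rm cnt}$. Since $\rho(\Psi_v)\ge1/D$, Lemma A.2(a) shows that a sample covers a given pattern with probability at least $c_1q\min\{1,L/D\}$. The pattern is missed by $B_{\rm cnt}/2$ samples with probability at most $e^{-c\Lambda^2}$. A union bound finishes the proof. ∎

## Appendix C. Surviving Kernel Functions Are Dense

Fix $\mu$ and $\eta\in(0,1/2)$. Call $F$ *dense* if $|F|\ge1-\eta$, and call $L$ *short* if $L<\Lambda^{1/(2k)}$. Put
$$\varepsilon=\frac1{10n},\qquad R=\lfloor\varepsilon B_*\rfloor,\qquad B_0=\lfloor(1-\varepsilon)B_*\rfloor\ge nR.$$

**Proposition C.1.** With probability $1-o(1/N)$, the following holds for all $B\ge\max\{B_0,\tau_{\rm cov}\}$. Every nonzero element of $\mathcal K_\mu(B)$ is dense, and $\mathcal K_\mu(B)=0$ if $L$ is short.

We first show that a batch of $R$ samples eliminates sparse functions whose support is comparatively large.

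**Lemma C.2.** Fix $A,\gamma>0$ and $1\le l\le k$. Let $\phi\mapsto G_\phi$ be a linear map from tuples of at most $2^k$ functions on $\mathcal S^l$ to functions on $\mathcal S^L$. Suppose that $\rho\ge\Lambda^{-A}$ and $R\alpha\ge\Lambda^\gamma\rho N^l$. Then, with probability at least $1-e^{-\sqrt N}$, there is no $\phi$ with $\rho$-sparse components such that $\mathbb P(G_\phi\ne0)\ge\alpha$ and $G_\phi$ vanishes on $R$ fresh samples.

*Proof.* Choosing the supports places all such $\phi$ in $\exp(O(\rho N^l\ln\Lambda))$ subspaces. Each has dimension at most $d=2^k(\rho N^l+lN^{l-1})=o(R\alpha)$.

Within one subspace, consider those $\phi$ for which $G_\phi$ vanishes on the samples seen so far. While one of them has $\mathbb P(G_\phi\ne0)\ge\alpha$, the next sample lowers their dimension with probability at least $\alpha$. So such a $\phi$ survives with probability at most $\Pr(\mathrm{Bin}(R,\alpha)<d)\le e^{-R\alpha/8}$. The union bound gives $e^{-R\alpha/9}\le e^{-\sqrt N}$. ∎

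*Proof of Proposition C.1.*

**Step 1: A gap in the weights.** Fix $A\ge1$ and $\beta\ge\Lambda^{-A}$, and let $\beta\le|F|\le2\beta$. We apply Lemma C.2 to the map $f\mapsto F\cdot\mathbf 1[\mu\in x]$, with $\alpha=q\beta$.

- Suppose $L$ is short. Lemma A.2(a) gives $\rho(F)\le C\beta$. Also $Rq\ge cD\Lambda/L^k\ge cD\Lambda^{1/2}$, so Lemma C.2 applies.
- Suppose $L$ is not short and $F$ is not dense. Use Lemma A.2(a) if $2\beta<c_1$, and Lemma A.2(b) otherwise. In both cases $\rho(F)\le C\eta^{-1}\beta L^{-1/6}\le C\eta^{-1}\beta\Lambda^{-1/(12k)}$. Since $Rq\ge cD$, Lemma C.2 applies again.

Take a union bound over dyadic $\beta$. With probability $1-o(1/N)$, every non-dense element of $\mathcal K_\mu(R)$ has weight below $\Lambda^{-A}$. If $L$ is short, this holds for every element.

Weight is subadditive, so the non-dense elements of $\mathcal K_\mu(R)$ form a subspace $V_0$. Put $V_j=V_0\cap\mathcal K_\mu((j+1)R)$. It remains to show that $V_0\cap\mathcal K_\mu(B)=0$.

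**Step 2: The case $L>\Lambda^2$.** Let $V\subseteq V_0$ have dimension $m$. A generic $F\in V$ has $\rho(F)\ge m/D$ and $|F|=o(1)$, so Lemma A.2(a) gives $|F|\ge c_1Lm/D$. A fresh sample therefore lowers the dimension with probability at least $c_1qLm/D$. It follows that
$$\mathbb E\dim V_1\le De^{-c_1qLR/D}\le De^{-cL}=o(1/N).$$
This settles the case $L>\Lambda^2$. From now on, $L\le\Lambda^2$.

**Step 3: The support stays small when letters are prescribed.** We prove the following claim by induction on $j=0,\dots,k-1$. For every fixed $A$, with probability $1-o(1/N)$,
$$\mathbb P(x\in\operatorname{supp}V_j\mid x_I=\omega)\le\Lambda^{-A}\quad\text{whenever }|I|\le j+1\text{ and }\omega\text{ contains }\mu.\tag{3}$$
For $j=0$, use Step 1 and the inequality $\mathbb P(\,\cdot\mid x_i=\mu)\le L\,\mathbb P_\mu(\cdot)$.

Let $j\ge1$. Condition on the first $jR$ samples, and assume (3) for $j-1$ with exponent $A+2k+1$. Put $\beta_0=\Lambda^{-A-2k}$.

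Fix a word $\omega$ of length $j+1$ with one marked copy of $\mu$. Let $\mathbb Q$ be the law of $(I,x)$, where $I$ is a uniform set of $j+1$ positions and $x$ is uniform given $x_I=\omega$. Let $i$ be the marked position, and put $J=I\setminus\{i\}$. For $z\in\mathcal S^j$, placed on $J$ in order, define
$$G(I,x)=\sum_{T\subseteq J}(-1)^{|T|}F(x^{T\to z}).$$

*$G$ usually equals $F$.* Let $E$ be the set of pairs $(I,x)$ such that $x$ is not clean, or $x^{T\to z}\in\operatorname{supp}V_{j-1}$ for some $T\ne\emptyset$. If $z$ is uniform and $T\neq\emptyset$, then $x^{T\to z}$ is uniform given at most $j$ letters, one of which is $\mu$. So we can fix $z$ with
$$\mathbb Q(E)\le2^k\beta_0/\Lambda+kL/N\le\beta_0/2.$$
Outside $E$, we have $G=F$ for every $F\in V_{j-1}$.

*$G$ has few parameters.* The terms of (1) with $M\not\supseteq J$ cancel in $G$. Hence
$$G(I,x)=\sum_{M\supseteq J,\ |M|=k}\phi_{\sigma(M)}(x_{M\setminus J}),\tag{4}$$
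where $\sigma(M)\subseteq\{1,\dots,k\}$ lists the ranks of $J$ within $M$. Each $\phi_\sigma:\mathcal S^{k-j}\to\mathbb R$ is a difference of $f$ in the slots $\sigma$, and does not depend on $I$.

*The parameters are sparse.* Suppose $F\in V_{j-1}$ and $\beta\le\mathbb Q(F\ne0)\le2\beta$, with $\beta\ge\beta_0$. Then $\mathbb Q(G\ne0)\le3\beta$.

Fix $\sigma$. With probability at least $c$, the set $I$ admits an $M\supseteq J$ with $i\notin M$ and $\sigma(M)=\sigma$. Indeed, this probability is positive for every $L\ge n$ and tends to one as $L\to\infty$. By averaging, we can fix such $I$ and $M$, and the letters outside $I\cup M$, so that $G\ne0$ for at most a $C\beta$ fraction of the values of $y=x_{M\setminus J}$. In (4), every term other than $\phi_\sigma(y)$ ignores a coordinate of $y$. Thus $\phi_\sigma$ is $C\beta$-sparse.

*The next batch eliminates $F$.* A clean word determines $I$. Define $G_\phi(x)$ by (4) if $x$ belongs to a pair $(I,x)\notin E$, and set $G_\phi(x)=0$ otherwise. This is linear in $\phi$.

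For $F$ as above, $G_\phi$ vanishes on every sample at which $F\cdot\mathbf 1[\mu\in x]$ vanishes. Moreover, $\mathbb P(G_\phi\ne0)\ge\pi\beta/2$, where $\pi=\binom L{j+1}N^{-j-1}$. The bounds $B_{\rm cnt}\ge N^n/L$ and $B_{\rm cov}\ge N^n\Lambda/L^n$ give
$$R\pi\ge cN^{k-j}\max\{L^j,\Lambda L^{j-k}\}\ge cN^{k-j}\Lambda^{j/k}.$$
Apply Lemma C.2 with $l=k-j$, and take a union bound over $\omega$ and dyadic $\beta$. With probability $1-o(1/N)$, every $F\in V_j$ has $\mathbb Q(F\ne0)<\beta_0$. Conditioning on one $I$ loses a factor of at most $L^k\le\Lambda^{2k}$. Taking $F$ generic proves (3).

**Step 4: Expansion in patterns.** Let $F\in V_{k-1}$, and use (3) with the bound $\delta=\Lambda^{-2k-1}$. Fix a word $x$ with $x_i=\mu$, and let $z\in\mathcal S^L$ be uniform given $z_i=\mu$. For $J\not\ni i$, put
$$\partial_J=\sum_{T\subseteq J}(-1)^{|J\setminus T|}F(z^{T\to x}).$$
Möbius inversion gives $F(x)=\sum_{J\not\ni i}\partial_J$. By (3), each term with $|T|<k$ is nonzero with probability at most $\delta$. There are three cases.

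- If $|J|>k$, then $\partial_J=0$ by (1).
- If $|J|<k$, then $\partial_J=0$ with probability at least $1-2^k\delta$.
- If $|J|=k$, then $\partial_J=d(x_J,z_J)$, where
$$d(u,\zeta)=\sum_{T\subseteq\{1,\dots,k\}}(-1)^{k-|T|}f(\zeta^{T\to u}).$$
In this case $\partial_J$ also equals $F(z^{J\to x})$ with probability at least $1-2^k\delta$.

In the last case, $d(x_J,z_J)$ and $F(z^{J\to x})$ depend on disjoint parts of $z$, so they are independent. Since they usually agree, $d(u,\zeta)$ takes a single value $g(u)$ with probability at least $1-2^k\delta$ over uniform $\zeta$. Moreover,
$$\Pr_z\big(F(z^{J\to x})\ne g(x_J)\big)\le2^{k+1}\delta.\tag{5}$$

There are at most $L^k$ sets $J\not\ni i$ with $|J|\le k$, and $2^k\delta L^k<1$. So a single $z$ gives every $\partial_J$ its usual value. We obtain the exact identity
$$F(x)=\sum_{J\not\ni i,\ |J|=k}g(x_J).$$

The law of $F(z^{J\to x})$ depends only on the letters prescribed on $J\cup\{i\}$, and not on which copy of $\mu$ is designated as $i$. By (5), deleting different copies of $\mu$ from a word of length $n$ therefore gives the same value of $g$. In other words, moving a copy of $\mu$ within $u$ does not change $g(u)$. So $g(u)=a_v$ depends only on the word $v$ obtained by erasing $\mu$ from $u$. On all words containing $\mu$, this gives
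$$F=\sum_{v\in U}a_v\Psi_v,\qquad U=\{v:a_v\ne0\}.\tag{6}$$

By (3) and (5), for every $u$ and every $T\subsetneq\{1,\dots,k\}$,
$$\Pr_\zeta\big(\text{erasing }\mu\text{ from }\zeta^{T\to u}\text{ gives a word in }U\big)\le2\delta.$$
Call any set $U$ with this property *thin*.

**Step 5: At most one pattern survives.** Fix a thin set $U$, an element $v\in U$, and a planting of $(\mu,v)$ on $I$ with a copy of $\mu$ at $i$.

A word with this planting covers $(\mu,v')$ exactly when $v'$ is obtained by erasing $\mu$ from $x_J$, for some $k$-set $J\not\ni i$. Every such $J$ other than $I\setminus\{i\}$ has a position outside $I$. By thinness, the word is clean and covers no other member of $U$ with conditional probability at least $1-nL/N-2\delta L^k=1-o(1)$.

A sample therefore covers exactly one member of $U$ with probability at least $(1-o(1))\sum_{v\in U}p_{|v|}$. By (2), the probability that none of the first $B_0$ samples does so is at most $\prod_{v\in U}N^{-(1-2\varepsilon)(|v|+1)}$. Now
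$$\theta:=\sum_vN^{-(1-2\varepsilon)(|v|+1)}\le nN^{-1+2\varepsilon n}=nN^{-4/5}.$$
The sum over all thin sets with $|U|\ge2$ is thus at most $e^\theta-1-\theta=o(1/N)$.

By (6), $F$ is nonzero on any sample that covers exactly one member of its set $U$. So, with probability $1-o(1/N)$, every nonzero $F\in V_0\cap\mathcal K_\mu(B_0)$ has $|U|=1$. Such an $F$ leaves the kernel by time $\tau_{\rm cov}$. ∎

## Appendix D. No Short Row Dependencies

The sequences containing $\mu$, listed in order, are independent with law $\mathbb P_\mu$. They are also independent of their arrival times. We call their count vectors the *$\mu$-rows*.

**Proposition D.1.** There is $c_0>0$, depending only on $n$, with the following property. If $L$ is not short, then with probability $1-O(D^{-3})$, every set of at most $c_0D$ of the first $2D$ $\mu$-rows is linearly independent.

*Proof.* By Lemma A.1, we may use the integer rows $(\binom xu)_{u\in\mathcal S^k}$. A dependent set of integer rows has a nonempty subset that sums to zero modulo 2. The probability that $r$ given rows do so is
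$$P_r=\mathbb E_f\,\chi(f)^r,\qquad \chi(f)=\mathbb E_{x\sim\mathbb P_\mu}(-1)^{\sum_Mf(x_M)},$$
where $f$ is uniform in $\mathbb F_2^{\mathcal S^k}$.

**Step 1: Decoupling.** Put $t=k2^{k+4}$ and $N'=N-1$. Let $\xi_1,\dots,\xi_k$ be independent, each a sum of $2t$ uniform basis vectors of $\mathbb F_2^{\mathcal S\setminus\{\mu\}}$.

Under $\mathbb P_\mu$, the probability of having fewer than $kt$ letters other than $\mu$ is at most $2^LN^{kt+1-L}\le D^{-4}$. Otherwise, condition on the positions of $\mu$, choose $kt$ of the other positions, and split them into $k$ successive groups of size $t$. Condition on all remaining letters.

Apply Cauchy–Schwarz once for each group, each time duplicating the letters of that group. Every term $f(x_M)$ that misses a group cancels modulo 2. The remaining terms sum to $\langle f,\xi_1\otimes\dots\otimes\xi_k\rangle$. Hence
$$|\chi(f)|\le\Big(\mathbb E_\xi(-1)^{\langle f,\xi_1\otimes\cdots\otimes\xi_k\rangle}\Big)^{2^{-k}}+D^{-4}.$$
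The inequalities of Minkowski and Jensen now give
$$P_r^{1/r}\le Q_r^{1/(r2^k)}+D^{-4},\qquad Q_r=\Pr\Big(\sum_{b=1}^r\xi^b_1\otimes\dots\otimes\xi_k^b=0\Big),\tag{7}$$
where the $\xi^b_i$ are independent copies.

**Step 2: Product vectors avoid small subspaces.** Let $r\le c_0D$ and $\theta=(r/N'^k)^{1/(2k)}$. Then $\theta\ge N'^{-1/2}$, and $\theta$ is as small as we wish when $c_0$ is small.

Write $\operatorname{bias}(g)=\frac1{N'}\sum_a(-1)^{g_a}$. We use the standard bound $\mathbb E(\epsilon_1+\dots+\epsilon_m)^{2p}\le(2pm)^p$ for independent signs. We claim that, for a subspace $W$ of the $l$-fold tensor power,
$$\dim W<(\theta N')^l\quad\Longrightarrow\quad\Pr(\xi_1\otimes\dots\otimes\xi_l\in W)\le l(C\theta)^{2t}.\tag{8}$$

For $l=0$, we have $W=0$ and the empty product is $1$.

For $l=1$, $\Pr(\xi_1\in W)=\mathbb E_{g\in W^\perp}\operatorname{bias}(g)^{2t}$. A uniform $g\in W^\perp$ has at least $(1-\theta)N'$ independent uniform coordinates. So this probability is at most $(\theta+\sqrt{2t/N'})^{2t}\le(C\theta)^{2t}$.

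For $l>1$, put $W_a=\{\xi:a\otimes\xi\in W\}$. For linearly independent tensors $a$, the spaces $a\otimes W_a$ form a direct sum inside $W$. Hence the tensors $a$ with $\dim W_a\ge\theta N'$ span a space of dimension less than $(\theta N')^{l-1}$. Apply the induction hypothesis to this space, and the case $l=1$ to the remaining $W_a$. This proves (8).

**Step 3: Bounding $Q_r$.** Divide the indices $b$ as evenly as possible into $m=\lceil\theta N'\rceil$ groups. Put $a_b=\xi^b_1\otimes\dots\otimes\xi^b_{k-1}$. Call $b$ *good* if $a_b$ is outside the span of its predecessors in its group.

Each index has fewer than $r/m\le(\theta N')^{k-1}$ predecessors. By (8), fewer than $r/2$ indices are good with probability at most $2^r(k(C\theta)^{2t})^{r/2}$.

Given all the $a_b$, the sum in (7) vanishes with probability
$$\mathbb E_f\prod_b\operatorname{bias}\big(f(a_b,\cdot)\big)^{2t}.$$
Each factor lies in $[0,1]$, so we may keep only the good indices. Within a group, their contractions $f(a_b,\cdot)$ are independent and uniform. If $r'\ge r/2$ indices are good, Hölder's inequality over the $m$ groups bounds the expectation by
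$$\big(\mathbb E_g\operatorname{bias}(g)^{2tm}\big)^{r'/m}\le(2tm/N')^{tr'}\le(4t\theta)^{tr/2}.$$
Altogether, $Q_r\le(C\theta^{t/2})^r$.

**Step 4: Union bound.** By (7) and the choice of $t$, $P_r\le(C(r/D)^4)^r$. For sufficiently small $c_0$,
$$\sum_{1\le r\le c_0D}\binom{2D}rP_r\le\sum_{1\le r\le c_0D}\big(C(r/D)^3\big)^r=O(D^{-3}).\qquad∎$$

## Appendix E. Proofs of the Main Results

For $0\le e\le D$, let $\mathcal E_{\mu,e}$ be the event that the first $D+e$ $\mu$-rows have no dependency of size at most $c_0D$ and are annihilated by a dense $F$.

**Lemma E.1.** $\Pr(\mathcal E_{\mu,e})\le(2\eta/c_0)^{e+1}$.

*Proof.* On this event the rows have rank at most $D-1$. Delete $e+1$ rows, one at a time and uniformly at random. Before each deletion at least $D$ rows remain, so they are dependent. More than $c_0D$ of them then lie in the span of the others. Thus the deletions preserve the span with probability at least $(c_0/2)^{e+1}$.

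The rows are exchangeable, and the event is invariant under permuting them. So $(c_0/2)^{e+1}\Pr(\mathcal E_{\mu,e})$ is at most the probability that the first $D-1$ rows have a dense annihilator and span the next $e+1$ rows. Choose that annihilator using only the first $D-1$ rows. It vanishes on the next $e+1$ rows with probability at most $\eta^{e+1}$. ∎

*Proof of Theorem 3.3.* By passing to subsequences, we may treat each range of $L$ separately. By Lemma B.2, w.h.p. $\tau_*\ge B_0$. Proposition C.1 therefore applies at time $\tau_*$ to all tokens simultaneously. This proves the theorem for short $L$.

For other $L$, w.h.p. Proposition D.1 also holds for all tokens. If $\mu$ then has a nonzero kernel and at least $D+e$ rows at some time $B\ge\tau_*$, the event $\mathcal E_{\mu,e}$ occurs.

**The case $L\le N$.** We use the fact that few tokens have close to $D$ rows at time $\tau_{\rm cnt}$. Fix $\lambda>1$. Let $B_1$ be the least $B$ such that $N\Pr(\mathrm{Bin}(B,q)<D)<\lambda$. Applying (F3) at time $B_1-1$ gives
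$$\Pr(\tau_{\rm cnt}\ge B_1)\ge1-1/\lambda.$$

Let $Y_\mu\sim\mathrm{Bin}(B_1,q)$ be the number of $\mu$-rows at time $B_1$. Chernoff's bound gives $B_1q\le2D$, and $L\le N$ gives $1-q\ge1/4$. Hence $\Pr(Y_\mu=m+1)\le8\Pr(Y_\mu=m)$ for $m\ge D-1$. It follows that
$$\Pr(Y_\mu\le D+e)\le9^{e+1}\lambda/N.$$

If $\tau_{\rm cnt}\ge B_1$, then $\mu$ has at least $D+e_\mu$ rows at time $\tau_*$, where $e_\mu=\min\{D,\max\{Y_\mu-D,0\}\}$. The variable $e_\mu$ depends only on arrival times, so it is independent of the events $\mathcal E_{\mu,e}$. Lemma E.1 gives
$$\Pr(\tau_{\rm ver}>\tau_*)\le\frac1\lambda+\lambda\sum_{e\ge0}\Big(\frac{18\eta}{c_0}\Big)^{e+1}+N\Big(\frac{2\eta}{c_0}\Big)^{D+1}+o(1).$$
The constant $c_0$ does not depend on $\eta$. Let $N\to\infty$, then $\eta\to0$, and then $\lambda\to\infty$.

**The case $L>N$.** Take $\eta=c_0/20$ and $e=\lceil\Lambda\rceil$. By Lemma E.1, w.h.p. no event $\mathcal E_{\mu,e}$ occurs. Since $q\ge1/2$, Chernoff's bound shows that the $C\Lambda$ samples after $\tau_*$ w.h.p. give every token at least $e$ further rows. All kernels are then zero. ∎

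*Proof of Theorem 3.4.* Combine Theorem 3.3 with Lemma B.2, and note that $B_*\ge N$. ∎

*Proof of Corollary 3.5.* Here $B_{\rm cov}/B_{\rm cnt}\le L\Lambda/\binom Ln\le(1+\gamma)^{-k}+o(1)$. The $D$-th $\mu$-row arrives at time $(1+o(1))B_{\rm cnt}$. By Lemma B.2, this w.h.p. exceeds $\max\{B_0,\tau_{\rm cov}\}$. Propositions C.1 and D.1 and Lemma E.1 bound the probability of singularity by $2\eta/c_0+o(1)$. Let $\eta\to0$. ∎

*Proof of Theorem 4.1.* (a) Under versatility, the loss $\mathcal L$ is a positive-definite quadratic form in $\Theta-\Theta^*$. Gradient flow conserves $w_u^2-\sum_\mu C_{\mu,u}^2$, so $w_u^2\ge b^2$ at all times. Hence
$$\frac{d\mathcal L}{dt}\le-\|\nabla_{\mathbf C}\mathcal L\|^2\le-b^2\|\nabla_\Theta\mathcal L\|^2\le-\kappa\mathcal L$$
for some $\kappa>0$, and $\Theta(t)\to\Theta^*$.

(b) The labels are a linear function of $\Theta^*$ with a nonzero kernel. Given the data, the law of $\Theta^*$ therefore almost surely has no atoms. By Lemma A.1(b), distinct matrices $\Theta$ give different outputs on some sequence of length $L$. So any predictor agrees with at most one teacher, and is correct with probability zero. ∎

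*Proof of Corollary 4.2.* By Theorem 3.4,
$$\frac{L\tau_{\rm ver}}{N^n}=(1+o(1))\max\left\{\frac L{Nq},\ \frac{L\Lambda}{\binom Ln}\right\}$$
in probability. The first term is at least one, and tends to one exactly when $L=o(N)$. The second is at most $1+o(1)$ exactly when $L\ge(1-o(1))L_c$. ∎
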